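# A Short Proof of the Minimal $\mathcal I$-map Theorem for Bayesian Networks under Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Bayesian network on some of its variables can create dependencies that the subgraph over the other variables does not show. Xie, Guo and Sun (2025) proved that, under faithfulness and for a given topological order, a set of added edges turns this subgraph into a minimal $\mathcal I$-map exactly when it is a minimal filling edge set. We prove this theorem directly from the definition of d-separation, using two operations on paths. Shortening a path shows that the filling edges suffice, and joining two paths shows that every edge is needed. The argument also shows that the filled graph is contained in every DAG $\mathcal I$-map with the same order. The correctness of the reverse order search algorithm is established along the way, and the path characterization of the filling edges and the criterion for closure under conditioning follow as corollaries.

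**Keywords:** Bayesian network, conditioning, d-separation, minimal filling edge set, minimal $\mathcal I$-map

## 1. Introduction

A Bayesian network (BN; Pearl, 1988; Lauritzen, 1996) describes a random vector $X_V$ by a directed acyclic graph (DAG) $\vec G=(V,\vec E)$ and a family $\mathcal P(\vec G)$ of distributions, each of the form

$$P(X_V)=\prod_{w\in V}P\big(X_w\mid X_{\mathbf{pa}_{\vec G}(w)}\big).\tag{1}$$

Each $X_w$ takes values in a finite set or a finite-dimensional real vector space. The graph is an $\mathcal I$-map of the family: its d-separations are conditional independencies of every member.

**Motivations.** Suppose that we condition on $X_C$, and put $R=V\setminus C$. The induced subgraph $\vec G_R$ need not be an $\mathcal I$-map of the conditional distributions. The main theorem of Xie, Guo and Sun (2025, Theorem 18), cited below as XGS, identifies the edges whose addition makes it a minimal $\mathcal I$-map. Their proof first develops a theory of closure under conditioning. It passes through their Propositions 5 and 13 and eight lemmas (34–36 and 38–42), one of which is quoted from Borboudakis and Tsamardinos (2015). Our aim is a short proof that needs none of this preparation.

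**Solution via the Least $\mathcal I$-map.** We show that the filled graph is the *least* $\mathcal I$-map with the given order. It is then the only minimal one, which settles both directions of the theorem at once. Two observations do the work.

1. After filling, a shortest open path has no collider among the ancestors of $C$, because such a collider could be skipped. The path therefore stays open when $C$ is deleted.
2. Every filling edge $x\to y$ unfolds into an original path whose interior consists of ancestors of $C$ that come after $y$. Conditioning on earlier vertices cannot block this path, so the edge cannot be omitted.

**Illustrative Example.** The second observation is already visible on five vertices.

**Example 1** *Let $\vec G$ be $1\to4\leftarrow3\to5\leftarrow2$ with the numerical order, and let $C=\{4,5\}$. Joining the parents of $5$ and of $4$ adds $2\to3$ and $1\to3$. Vertex $3$ now has two nonadjacent parents, so $1\to2$ is added as well. This last edge unfolds first into $1\to3\leftarrow2$, and then into*

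$$1\to4\leftarrow3\to5\leftarrow2 .$$

*This path is open given $C$. On the other hand, a DAG with the order $1,2,3$ that omits $1\to2$ declares $X_1$ and $X_2$ independent. Under faithfulness it is not an $\mathcal I$-map of the conditional distributions.*

**Our Contributions.** The theorem and the algorithm studied here are those of XGS. What we contribute is the proof.

- We prove the theorem under its original hypotheses (Theorem 7). Original and added edges are shown to be indispensable by one argument.
- We describe all DAG $\mathcal I$-maps with the given order, without assuming that they contain $\vec G_R$ (Theorem 6).
- We recover the path characterization without the sweeping operator of XGS (Corollary 9). The closure criterion, an input to their proof, becomes a consequence of ours (Corollary 10).

**Related Works.** Shachter (1989) built a DAG for the posterior distribution by deleting the edges out of an observed vertex and processing its ancestors in reverse order. Druzdzel and Díez (2003) studied a single conditioning variable. Webb et al. (2018) obtained minimal $\mathcal I$-maps of posteriors by simulating variable elimination on the moral graph, relying on a separation property of clique trees. Van Oostrum et al. (2022) related such inversions to DAGs with complete parent sets. More recently, Dai et al. (2026) added edges among the ancestors of selection variables to represent evolutionary selection.

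The ideas in our proof also have precedents. Uniqueness of a minimal $\mathcal I$-map for a fixed order is familiar from boundary DAGs (Pearl, 1988; Verma and Pearl, 1988). Shortening an open path across a triangle is a standard device in the study of Markov equivalence (see Koller and Friedman, 2009, Chapter 3). Lemma 12 and Corollary 9 adapt the description of fill-in by paths due to Rose, Tarjan and Lueker (1976). One could assemble another proof from that description, the boundary DAG theorem, the graphoid properties of d-separation and the moralization criterion. Our argument invokes none of these four results.

**A Remark on the Prerequisite.** The only result on graphical models that we quote is the global Markov property of the original, unconditioned BN, stated as (2) below.

Sections 2 and 3 fix the terminology and reduce the problem to one about graphs. Section 4 presents the main results, Section 5 gives two consequences, and Section 6 concludes. Appendix A lists the symbols. Appendices B and C contain the whole proof of the main theorem, and Appendix D proves the corollaries.

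## 2. Review of DAGs and d-Separation

An edge $x\to y$, also written $(x,y)$, has *tail* $x$ and *head* $y$. We write $\mathbf{pa}_{\vec G}(w)$ for the set of parents of $w$. The set $\mathbf{An}_{\vec G}(Z)$ of *ancestors* of $Z$ consists of $Z$ and all vertices with a directed path to $Z$. The signs $+$ and $-$ denote addition and deletion of edges.

Throughout, $\alpha$ is a fixed topological order of $\vec G$. When $\alpha(x)<\alpha(y)$, we write $x<y$ and call $y$ *later* than $x$. A DAG over a subset of $V$ is *$\alpha$-ordered* if the head of each edge is later than its tail.

A *path* is a sequence of distinct vertices in which consecutive vertices are adjacent. An interior vertex is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise. A path between two vertices outside $Z$ is *open given $Z$* in $\vec G$ if its colliders lie in $\mathbf{An}_{\vec G}(Z)$ and its non-colliders lie outside $Z$.

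For pairwise disjoint $U,W,Z$, the set $Z$ *d-separates* $U$ and $W$ if no path from $U$ to $W$ is open given $Z$. The set of these triples $\langle U,W\mid Z\rangle$ is $\mathcal I(\vec G)$. An open path stays open when edges are added to a DAG, because ancestor sets only grow. Hence adding edges can only shrink $\mathcal I(\vec G)$.

## 3. Minimal $\mathcal I$-map and Conditional Model

Let $\mathcal I(P)$ be the set of triples $\langle U,W\mid Z\rangle$ for which $X_U$ and $X_W$ are independent given $X_Z$ under $P$. The global Markov property (Lauritzen, 1996, Section 3.2.2) states that

$$\mathcal I(\vec G)\subseteq\mathcal I(P)\quad\text{for every }P\text{ of the form (1)}.\tag{2}$$

The family $\mathcal P(\vec G)$ is *faithful* to $\vec G$ if equality holds for at least one of its members.

**Definition 1 (Minimal $\mathcal I$-map; Pearl, 1988)** *A DAG $\vec D$ is an $\mathcal I$-map of a family $\mathcal Q$ if $\mathcal I(\vec D)\subseteq\mathcal I(Q)$ for all $Q\in\mathcal Q$. It is minimal if deleting any one of its edges destroys this property.*

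The *conditional distribution model* $\mathcal P(\vec G)^C$ consists of the conditional distributions $P^C=P(X_R\mid X_C)$ with $P\in\mathcal P(\vec G)$. As usual, an independence holds in $P^C$ if it holds in $P(X_R\mid X_C=x_C)$ for almost every $x_C$. The *conditional independence model* is

$$\mathcal I(\vec G)^C=\big\{\langle U,W\mid S\rangle:\ U,W,S\subseteq R,\ \langle U,W\mid S\cup C\rangle\in\mathcal I(\vec G)\big\}.$$

**Proposition 2 (Reduction to graphs)** *Let $\vec D$ be a DAG over $R$. If $\mathcal I(\vec D)\subseteq\mathcal I(\vec G)^C$, then $\vec D$ is an $\mathcal I$-map of $\mathcal P(\vec G)^C$. The converse holds when $\mathcal P(\vec G)$ is faithful to $\vec G$.*

**Remark 3** *One may instead fix a single value $x_C$. This changes nothing for the family of all discrete distributions of the form (1), since states can be relabelled. Nor does it matter for nondegenerate Gaussian families, whose conditional covariances do not depend on $x_C$. For an arbitrary family, faithfulness must then be assumed at the chosen value. Distributions enter our argument only through Proposition 2.*

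## 4. Minimal Filling Edge Set and the Least $\mathcal I$-map

This section recalls the filling edges and their construction, states the main results, and introduces the paths used in the proof.

### 4.1 Minimal Filling Edge Set

Let $\vec E^\alpha_c(R)$ be the set of pairs $(x,y)$ in $R$ such that $x<y$ and $x,y$ are nonadjacent in $\vec G$. A *C-configuration* in a DAG $\vec K$ over $V$ is a path $x\to w\leftarrow y$ with $w\in\mathbf{An}_{\vec K}(C)$ whose endpoints lie in $R$ and are nonadjacent in $\vec K$.

**Definition 4 (Minimal filling edge set; XGS, Definition 17)** *A set $F\subseteq\vec E^\alpha_c(R)$ is a minimal filling edge set of $\vec G_R$ with respect to $\alpha$ if, for every $(x,y)\in\vec E^\alpha_c(R)$,*

$$(x,y)\in F\iff x,y\text{ are the endpoints of a C-configuration in }\vec G+F-(x,y).\tag{3}$$

Although $F$ occurs on both sides, (3) is a recursion from later vertices to earlier ones. The reverse order search (ROS) of XGS carries it out.

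> **Algorithm 1** Reverse order search
>
> **Input:** A DAG $\vec G$, a topological order $\alpha$, and $C\subseteq V$.
>
> 1. Put $A=\mathbf{An}_{\vec G}(C)$ and $F=\emptyset$.
> 2. Visit the vertices $w\in A$ from the latest to the earliest. At $w$, add to $F$ every $(x,y)\in\vec E^\alpha_c(R)$ with $x,y\in\mathbf{pa}_{\vec G+F}(w)$.
>
> **Output:** The final edge set $F^*$ and the $\alpha$-ordered DAG $\vec H=\vec G+F^*$.

The symbols $A$, $F^*$ and $\vec H$ keep these meanings from now on. In particular, $\vec H_R=\vec G_R+F^*$.

**Proposition 5 (Existence and uniqueness)** *The set $F^*$ is the unique minimal filling edge set of $\vec G_R$ with respect to $\alpha$, and $\mathbf{An}_{\vec H}(C)=A$.*

### 4.2 Main Results

**Theorem 6 (Least $\mathcal I$-map)** *Let $(\vec G,\mathcal P(\vec G))$ be a BN with $\mathcal P(\vec G)$ faithful to $\vec G$, let $\alpha$ be a topological order of $\vec G$, and let $C\subseteq V$. An $\alpha$-ordered DAG over $R$ is an $\mathcal I$-map of $\mathcal P(\vec G)^C$ if and only if it contains $\vec G_R+F^*$.*

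A least element is the only minimal element, so the main theorem follows.

**Theorem 7 (XGS, Theorem 18)** *Under the hypotheses of Theorem 6, let $F\subseteq\vec E^\alpha_c(R)$. The following statements are equivalent:*

*(a) $\vec G_R+F$ is a minimal $\mathcal I$-map of $\mathcal P(\vec G)^C$;*

*(b) $F$ is a minimal filling edge set of $\vec G_R$ with respect to $\alpha$.*

The proof needs one auxiliary notion, which describes the unfolded path of Example 1.

**Definition 8 (Witness path)** *A witness path is a path in $\vec G$ such that*

*(i) every interior vertex lies in $A$ and is later than both endpoints;*

*(ii) no edge has its tail in $C$.*

## 5. Other Characterizations

Witness paths describe the filling edges without recursion. XGS call a path in $\vec G$ between two vertices of $R$ an *active o-o path* if it is open given $C$ and its two end edges point away from the respective endpoints. The equivalence of (a) and (c) below is the criterion that they obtain from their Propositions 22 and 25.

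**Corollary 9 (Characterization by paths)** *For $(x,y)\in\vec E^\alpha_c(R)$, the following statements are equivalent:*

*(a) $(x,y)\in F^*$;*

*(b) a witness path joins $x$ and $y$;*

*(c) an active o-o path with all interior vertices later than $y$ joins $x$ and $y$.*

The case in which no edge is added gives the closure criterion in Propositions 13 and 33 of XGS. They attribute the equivalence of (a) and (c) below to Borboudakis and Tsamardinos (2015) and Richardson and Spirtes (2002).

**Corollary 10 (Closure under conditioning)** *The following statements are equivalent:*

*(a) $\mathcal I(\vec G)^C=\mathcal I(\vec G_R)$;*

*(b) $F^*=\emptyset$;*

*(c) $\vec G$ has no C-configuration.*

*Under faithfulness, they hold if and only if $\vec G_R$ is a minimal $\mathcal I$-map of $\mathcal P(\vec G)^C$.*

## 6. Discussion

Each implication in (3) accounts for one half of the theorem. Every C-configuration receives an edge, so open paths can be shortened and the filled graph is an $\mathcal I$-map. Every added edge comes from a C-configuration, so it can be unfolded and is indispensable. Only the second half uses faithfulness, and neither needs positive densities.

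The filled graph is least only among DAGs with the given order. In Example 1, the topological order $3,1,2,4,5$ requires two filling edges instead of three. The choice of a good order is a separate problem, which we have not addressed.

## Appendix A. Symbol List

| Symbol | Meaning | Section |
|---|---|---|
| $R$ | $V\setminus C$ | 1 |
| $x<y$ | $\alpha(x)<\alpha(y)$ | 2 |
| $\mathcal P(\vec G)^C$, $\mathcal I(\vec G)^C$ | conditional distribution and independence models | 3 |
| $\vec E^\alpha_c(R)$ | edges missing from $\vec G_R$, directed by $\alpha$ | 4.1 |
| $A$ | $\mathbf{An}_{\vec G}(C)$ | 4.1 |
| $F^*$, $\vec H$ | output of Algorithm 1, with $\vec H=\vec G+F^*$ | 4.1 |

## Appendix B. Proof of Claims in Section 3

### B.1 Proof of Proposition 2

**Proof.** Conditioning first on $X_C$ and then on $X_S$ gives, almost surely, the conditional distribution given $X_{S\cup C}$. Thus $\langle U,W\mid S\rangle\in\mathcal I(P^C)$ if and only if $\langle U,W\mid S\cup C\rangle\in\mathcal I(P)$. By (2), $\mathcal I(\vec G)^C\subseteq\mathcal I(P^C)$ for every $P\in\mathcal P(\vec G)$, which proves the first claim. Equality holds for a member with $\mathcal I(P)=\mathcal I(\vec G)$, which proves the converse. ■

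## Appendix C. Proofs of Claims in Section 4

### C.1 Proof of Proposition 5

**Proof.** The right side of (3) asks for edges $x\to w\leftarrow y$ and a directed path, possibly of length zero, from $w$ to $C$. All these edges have heads later than $y$, so the deletion of $(x,y)$ does not affect them. Thus (3) determines the edges of $F$ into $y$ from those into later vertices, and it has at most one solution.

Every edge added by Algorithm 1 joins two vertices that are already ancestors of $C$, so $\mathbf{An}_{\vec H}(C)=A$. The edges added at a vertex have heads earlier than that vertex, so each vertex already has its final parents when it is visited. Hence, for $(x,y)\in\vec E^\alpha_c(R)$,

$$(x,y)\in F^*\iff x\to w\leftarrow y\text{ in }\vec H\text{ for some }w\in A.\tag{4}$$

This is (3) for $F^*$. ■

Three lemmas prepare the proof of Theorem 6. The first shortens a path.

**Lemma 11 (Sufficiency)** $\mathcal I(\vec H_R)\subseteq\mathcal I(\vec G)^C$.

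**Proof.** Let $S\subseteq R$, and let $x,y\in R\setminus S$ be joined by a path that is open given $S\cup C$ in $\vec G$, and hence in $\vec H$. Choose a shortest path $l$ between $x$ and $y$ that is open given $S\cup C$ in $\vec H$. It suffices to show that $l$ is open given $S$ in $\vec H_R$.

Suppose that $l$ contains $u\to w\leftarrow v$ with $w\in A$. Each of $u,v$ is an endpoint or a non-collider, so both lie outside $S\cup C$. By (4) they are adjacent in $\vec H$, and we can shorten $l$ by skipping $w$. Only $u$ and $v$ can change between collider and non-collider. Both lie in $\mathbf{An}_{\vec H}(C)$ and outside $S\cup C$, so they are allowed in either role. The shorter path is therefore open, a contradiction.

Thus no collider of $l$ lies in $A=\mathbf{An}_{\vec H}(C)$. Since its non-colliders avoid $C$, the path $l$ lies in $\vec H_R$. Each collider has a directed path in $\vec H$ to $S\cup C$. That path cannot meet $C$, so it lies in $\vec H_R$ and ends in $S$. Hence $l$ is open given $S$ in $\vec H_R$. ■

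The second lemma joins two paths.

**Lemma 12 (Unfolding)** *For every edge $x\to y$ of $\vec H$ with $x\in R$, a witness path joins $x$ and $y$.*

**Proof.** We use induction on $y$, from the latest vertex to the earliest. If the edge belongs to $\vec G$, it is itself a witness path. Otherwise $x,y\in R$, and (4) gives $x\to w\leftarrow y$ in $\vec H$ with $w\in A$. Since $w>y$, the induction hypothesis gives witness paths from $x$ to $w$ and from $y$ to $w$. Their union contains a path from $x$ to $y$, which inherits (ii). Each of its interior vertices is $w$ or an interior vertex of one of the two paths, so (i) holds as well. ■

**Lemma 13 (Necessity)** *Every $\alpha$-ordered DAG $\vec D$ over $R$ with $\mathcal I(\vec D)\subseteq\mathcal I(\vec G)^C$ contains $\vec H_R$.*

**Proof.** Let $x\to y$ be an edge of $\vec H_R$, and put $S=\{v\in R:v<y\}\setminus\{x\}$. The witness path of Lemma 12 is open given $S\cup C$ in $\vec G$. Indeed, its colliders lie in $A$, and its non-colliders avoid $S$ by (i) and avoid $C$ by (ii).

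By hypothesis, $\vec D$ then has a path between $x$ and $y$ that is open given $S$. The latest vertex of this path is $y$, since otherwise it would be a collider later than all of $S$, and so outside $\mathbf{An}_{\vec D}(S)$. The neighbor of $y$ on the path is therefore a parent of $y$. This neighbor is $x$, since otherwise it would be a non-collider in $S$. Hence $x\to y$ is an edge of $\vec D$. ■

### C.2 Proof of Theorem 6

**Proof.** Let $\vec D$ be an $\alpha$-ordered DAG over $R$. By Proposition 2, it is an $\mathcal I$-map if and only if $\mathcal I(\vec D)\subseteq\mathcal I(\vec G)^C$. This inclusion implies $\vec H_R\subseteq\vec D$ by Lemma 13. Conversely, if $\vec H_R\subseteq\vec D$, then $\mathcal I(\vec D)\subseteq\mathcal I(\vec H_R)\subseteq\mathcal I(\vec G)^C$ by Lemma 11. ■

### C.3 Proof of Theorem 7

**Proof.** The DAG $\vec G_R+F$ is $\alpha$-ordered and remains so when an edge is deleted. By Theorem 6, (a) says that it contains $\vec G_R+F^*$ and ceases to do so when any edge is deleted. This holds exactly when $F=F^*$, which is (b) by Proposition 5. ■

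## Appendix D. Proofs of Claims in Section 5

### D.1 Proof of Corollary 9

**Proof.** Lemma 12 shows that (a) implies (b). For the converse, we show by induction on length that the endpoints of a witness path are adjacent in $\vec H$ whenever both lie in $R$. This is clear for a single edge. Otherwise, call the endpoints $u,v$ and let $w\in A$ be the earliest interior vertex.

- If $w\in C$, then by (ii) its two neighbors on the path are its parents. They are earlier than $w$, so they are $u$ and $v$.
- If $w\in R$, then $w$ splits the path into two shorter witness paths. By induction, $w$ is adjacent in $\vec H$ to $u$ and $v$, both of which are earlier than $w$.

In either case $u\to w\leftarrow v$ in $\vec H$, so $u$ and $v$ are adjacent by (4).

A witness path between $x$ and $y$ is open given $C$. Its interior is nonempty and later than both endpoints, so its end edges point inward. Thus (b) implies (c).

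Finally, take a path as in (c). Following its arrows from any interior vertex leads to a collider, so all interior vertices lie in $A$. The tail of each edge is an endpoint or a non-collider, and so lies outside $C$. Thus (c) implies (b). ■

### D.2 Proof of Corollary 10

**Proof.** A path that is open given $S$ in $\vec G_R$ is open given $S\cup C$ in $\vec G$, so $\mathcal I(\vec G)^C\subseteq\mathcal I(\vec G_R)$ always holds. By Lemmas 11 and 13, the reverse inclusion holds if and only if $F^*=\emptyset$. Hence (a) and (b) are equivalent. Statement (c) says that the empty set satisfies (3), which is equivalent to (b) by Proposition 5. The last assertion is Theorem 7 with $F=\emptyset$. ■
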